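\documentclass{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{statement}[theorem]{Statement}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\DeclareMathOperator{\tr}{trace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{Every Bessis-Moussa-Villani coefficient is a sum of squares in the entries of matrix roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For all $m$, $r$, and $n$, we prove that there is an even $k$ for which the coefficient of $t^r$ in $\tr((X^k+tY^k)^m)$ is a sum of squares of polynomials in the entries of the $n\times n$ symmetric matrices $X$ and $Y$. Thus every instance of the Bessis-Moussa-Villani coefficient inequality has an exact sum of squares certificate without denominators. We also prove that, for even $r$, an odd power of the coefficient of $t^r$ in $\tr((A+tB)^{2r})$ is a sum of squares in the entries of $A$ and $B$ themselves.
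\end{abstract}

\section{Introduction}

Bessis, Moussa, and Villani (see~\cite{BMV}) conjectured in 1975 that $t\mapsto\tr(\exp(A-tB))$ is the Laplace transform of a positive measure whenever $A$ is Hermitian and $B$ is positive semidefinite. Let $S_{m,r}(A,B)$ denote the coefficient of $t^r$ in $(A+tB)^m$. In~\cite{LS}, Lieb and Seiringer showed that the conjecture is equivalent to the following:
\begin{statement}\label{st:LS}
If $A$ and $B$ are $n\times n$ positive semidefinite matrices, then $\tr S_{m,r}(A,B)\ge0$ for all $m\ge r\ge0$.
\end{statement}
Stahl (see~\cite{Stahl}) proved the conjecture by complex analysis. Hein\"avaara (see~\cite{Hein}) later gave a proof which also confirms a variant proposed by Collins, Dykema, and Torres-Ayala in~\cite{CDTA}:
\begin{statement}\label{st:CDTA}
If $A$ and $B$ are $n\times n$ symmetric matrices and $m\ge r\ge 0$ are even, then $\tr S_{m,r}(A,B)\ge0$.
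\end{statement}

Both statements are families of polynomial inequalities, and there has been a long search for sums of squares which explain them. Following H\"agele (see~\cite{Haegele}), one substitutes $A=X^2$ and $B=Y^2$ and looks for a sum of Hermitian squares and commutators in the non-commuting letters $X$ and $Y$. This succeeds for $r=4$ (see~\cite{Burgdorf}) and, combined with Hillar's descent theorem in~\cite{Hillar}, it proves Statement~\ref{st:LS} for $m\le13$ (see~\cite{KS}). However, no such expression exists when $m\ge16$ and $6\le r\le m-6$ (see~\cite{CKP,CDTA,Landweber}). The theorem of Klep, Scheiderer, and Vol\v{c}i\v{c} in~\cite{KSV} applies to all $(m,r)$, now that Statement~\ref{st:LS} is known in finite von Neumann algebras (see~\cite{PRT}). It uses denominators, and it yields approximate certificates.

In~\cite{KMZ}, Kim, Miller, and Zinnel proposed fixing $n$ and looking for sums of squares in the commuting \emph{entries} of the matrices. They treated $(m,r)=(4,2)$, and $(m,r)=(8,4)$ with $n\le5$ and $A$ diagonal. Green and Kim (see~\cite{GK}) added $(m,r)=(6,2)$.

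We show that commuting entries give certificates in every case, once squares are replaced by higher even powers in H\"agele's substitution. Our main result, Theorem~\ref{th:main}, says that for all $(m,r,n)$ the polynomial $\tr S_{m,r}(X^k,Y^k)$ is a sum of squares for some even $k$. On the way we prove Theorem~\ref{th:odd}, which gives certificates with no substitution for all the middle coefficients $(m,r)=(2r,r)$ in Statement~\ref{st:CDTA}, the family whose first two members are studied in~\cite{KMZ}.

Neither result is a formal consequence of non-negativity. The Horn form is non-negative, but it does not become a sum of squares when its variables are replaced by their $k$th powers (see~\cite{PR}), and none of its odd powers is a sum of squares (see~\cite{BKR}). Large powers of strictly positive forms are sums of squares by a theorem of Scheiderer (see~\cite{Scheiderer}), but our polynomials vanish whenever $XY=0$.

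\section{Background and Summary of Results}

All matrices are real. We write $\langle M,N\rangle=\tr(MN^T)$ and $\|M\|^2=\langle M,M\rangle$, and use the same notation for tensor products of matrices. A contraction is a matrix of operator norm at most $1$.

Fix $m>r\ge1$ and positive integers $p$, $q$, and $\ell$ with
\begin{equation}\label{eq:balance}
p(m-r)=qr=2\ell,\qquad\text{and put}\qquad F(X,Y)=\tr S_{m,r}(X^p,Y^q).
\end{equation}
Each word in $F$ has $2\ell$ letters $X$ and $2\ell$ letters $Y$. We draw $X$ as a step up and $Y$ as a step down. A \emph{Dyck word} of size $j$ has $j$ letters of each kind and never goes below its starting height. A \emph{run} is a maximal block of equal letters. It is \emph{admissible} if it is a power of $X^p$ or of $Y^q$. Let $D_j$ be the sum of the Dyck words of size $j$ in which every run, except possibly the first and the last, is admissible. We prove the following in Section~\ref{sec:odd}:

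\begin{theorem}\label{th:odd}
For every $n$ there is a $k$ such that both
\[F^{2k+1}\qquad\text{and}\qquad\bigl(\|XY\|^{2\ell}+\|D_\ell\|^2\bigr)^kF\]
are sums of squares of polynomials in the entries of the $n\times n$ symmetric matrices $X$ and $Y$. In particular, taking $p=q=1$: for every even $r\ge2$ and every $n$, some odd power of $\tr S_{2r,r}(A,B)$ is a sum of squares in the entries of the symmetric matrices $A$ and $B$.
\end{theorem}

In Section~\ref{sec:main} we remove both the odd power and the multiplier:

\begin{theorem}\label{th:main}
For all $m\ge r\ge0$ and every $n$, there is an even $k\ge2$ such that $\tr S_{m,r}(X^k,Y^k)$ is a sum of squares of polynomials in the entries of the $n\times n$ symmetric matrices $X$ and $Y$. Equivalently, there exist a constant positive semidefinite matrix $Q$ and a vector $z$ of monomials in the entries of $A^{1/k}$ and $B^{1/k}$ such that
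\[\tr S_{m,r}(A,B)=z^TQz\]
for all $n\times n$ positive semidefinite $A$ and $B$.
\end{theorem}

The cases $r=0$ and $r=m$ are immediate from $\tr(X^{2m})=\|X^m\|^2$. For the others we use three known results.

The first is due to Hein\"avaara (Theorem~1.4 and Lemma~1.6 in the arXiv version of~\cite{Hein}). For symmetric $A$ and $B$ there is a positive measure $\mu$ on $\R^2$ such that
\[\tr((xA+yB)^m)=m(m+1)\int(ax+by)^m\,d\mu(a,b)\]
for all real $x,y$ and all $m\ge1$, with absolute convergence. If $A$ is positive semidefinite then $\mu$ is supported on $a\ge0$, and likewise for $B$.

\begin{lemma}\label{lem:pos}
For symmetric $X$ and $Y$ of any size, $F(X,Y)\ge0$. Equality implies $XY=0$.
\end{lemma}
\begin{proof}
Put $A=X^p$ and $B=Y^q$. Then $F$ is a positive multiple of $\int a^{m-r}b^r\,d\mu$. By~\eqref{eq:balance}, one of $p$ and $m-r$ is even, as is one of $q$ and $r$. So the integrand is non-negative on the support of $\mu$. If $F=0$, then $ab=0$ almost everywhere, and
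\[0=\tr S_{4,2}(A,B)=4\|AB\|^2+2\tr((AB)^2)\ge2\|AB\|^2 .\]
Thus $A$ and $B$ have orthogonal ranges, and these are the ranges of $X$ and $Y$.
\end{proof}

The second is Schm\"udgen's theorem (see~\cite{Schm}): if the set of real points of a finitely generated commutative $\R$-algebra is compact, then every element which is strictly positive on that set is a sum of squares.

The third is the theorem of Widder and Devinatz (see~\cite{Widder,Devinatz}, and also~\cite{Shucker}): if $\varphi$ is continuous and $\varphi(\sigma+\tau)$ is a positive semidefinite kernel on an open box in $\R^d$, then $\varphi$ is the two-sided Laplace transform of a positive measure. Call a map $\xi$ from the rational points of an open box to a real Hilbert space a \emph{Hankel family} if $\langle\xi(\sigma),\xi(\tau)\rangle$ depends only on $\sigma+\tau$. We write $\lambda^\sigma=\prod_i\lambda_i^{\sigma_i}$.

\begin{lemma}\label{lem:widder}
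For every Hankel family $\xi$ there is a positive measure $\nu$ on $(0,\infty)^d$ such that $\lambda^\sigma\mapsto\xi(\sigma)$ extends to an isometry on $L^2(\nu)$. Both $\nu$ and the isometry are determined by the restriction of $\xi$ to any smaller box. If $\xi$ vanishes at one point, it vanishes everywhere.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:convex}
\|\xi(\sigma)\|^2+\|\xi(\tau)\|^2-2\|\xi(\tfrac{\sigma+\tau}2)\|^2=\|\xi(\sigma)-\xi(\tau)\|^2 .
\end{equation}
So $\|\xi\|^2$ is convex on the rational points, hence locally Lipschitz, and it extends continuously. The Widder-Devinatz theorem gives $\langle\xi(\sigma),\xi(\tau)\rangle=\int\lambda^{\sigma+\tau}d\nu$, which implies the last assertion. Now recall \emph{Laplace uniqueness}: a signed measure $\kappa$ is zero if $\int\lambda^\sigma d\kappa$ converges absolutely and vanishes at the rational points of an open box. Hence any smaller box determines $\nu$, and its powers $\lambda^\sigma$ span a dense subspace of $L^2(\nu)$.
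\end{proof}

\section{Proof of Theorem~\ref{th:odd}}\label{sec:odd}

In Section~\ref{sec:defs} we state a formula for $F$, which is illustrated in Section~\ref{sec:examples} and proved in Section~\ref{sec:necklace}. In Section~\ref{sec:positive} we show that the formula stays positive when its matrices are replaced by any matrices obeying the same trace identities. The certificates are obtained in Section~\ref{sec:cert}.

\subsection{Definitions of relevant matrices}\label{sec:defs}

Note that $D_0=I$ and $D_1=XY$. Put $U_{j+1}=XD_jY$. In any word of $D_j$ or $U_j$, the length of the first run is congruent to $j$ modulo $p$, and the length of the last run is congruent to $j$ modulo $q$. Splitting a Dyck word at its returns to the starting height therefore gives, for $j\ge1$,
\begin{equation}\label{eq:rec}
D_j=\sum_{(i_1,\dots,i_c)\in\cC_j}U_{i_1}\cdots U_{i_c}.
\end{equation}
Here $\cC_j$ is the set of compositions of $j$ into positive parts such that $q$ divides every part but the last and $p$ divides every part but the first. It contains the composition $(j)$, so $U_j$ is in turn a polynomial in $D_1,\dots,D_j$. Regrouping letters shows that
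\begin{equation}\label{eq:shift}
\tr\bigl(U_{j_1+1}D_{k_1}^T\cdots U_{j_c+1}D_{k_c}^T\bigr)=\tr\bigl(D_{j_1}U_{k_1+1}^T\cdots D_{j_c}U_{k_c+1}^T\bigr).
\end{equation}

For positive definite $X$ and $Y$, an integer $j\ge0$, and $0\le\theta<1$, let $E(j+\theta)=X^\theta D_jY^\theta$. We will prove
\begin{equation}\label{eq:big}
F=\sum_{c\ge1}\frac mc\sum_{\sigma,\tau}\tr\bigl(E(\sigma_1)E(\tau_1)^T\cdots E(\sigma_c)E(\tau_c)^T\bigr),
\end{equation}
where the inner sum is over positive reals satisfying
\[\sum_i\sigma_i=\sum_i\tau_i=\ell,\qquad \sigma_i+\tau_i\in q\Z,\qquad\tau_i+\sigma_{i+1}\in p\Z,\]
with indices taken modulo $c$. These conditions force $c\le2\ell$, and they force all the $\sigma_i$ and $-\tau_i$ to have one fractional part $\theta\in\frac1c\Z$. So the sum is finite. Its terms are of three types:
\begin{enumerate}
\item The term with $c=1$ is $m\|D_\ell\|^2$.
\item If $c\ge2$ and $\theta=0$, the trace is $\tr(D_{j_1}D_{k_1}^T\cdots D_{j_c}D_{k_c}^T)$, with indices in $\{1,\dots,\ell-1\}$ and $\sum j_i=\ell$.
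\item If $\theta\ne0$, the trace is~\eqref{eq:shift}, with $j_i=\lfloor\sigma_i\rfloor$ and $k_i=\lfloor\tau_i\rfloor$ in $\{0,\dots,\ell-1\}$.
\end{enumerate}
Written in this form, \eqref{eq:big} is a polynomial identity, so it extends to all symmetric $X$ and $Y$.

\subsection{Examples}\label{sec:examples}

Let $p=q=1$. For $(m,r)=(4,2)$, formula~\eqref{eq:big} reads $F=4\|XY\|^2+2\tr((XY)^2)$. For $(m,r)=(8,4)$ it reads
\[F=8\|X^2Y^2+XYXY\|^2+\tr\bigl(4(X^2Y^2)^2+8X^2Y^3X^2Y+8X^3Y^2XY^2+16X^2Y^2XYXY+2(XY)^4\bigr),\]
which accounts for $32+4+8+8+16+2=\binom84$ words.

\subsection{Proof of~\eqref{eq:big} by necklace counting}\label{sec:necklace}

By a \emph{necklace} we mean a cyclic word with $2\ell$ letters of each kind, all of whose runs are admissible. A necklace with $a$ rotational symmetries arises from exactly $m/a$ words of $S_{m,r}$. We cut each necklace at its median height, a device in the spirit of the Chung-Feller theorem on lattice paths.

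Draw the necklace as a closed piecewise linear path. As $h$ moves from the bottom of the path to the top, the total ascent above height $h$ decreases continuously and strictly from $2\ell$ to $0$. So it equals $\ell$ for exactly one $h$. Cut the path wherever it crosses this height, leaving uncut any point where it only touches. This produces $c$ upper pieces alternating with $c$ lower pieces. Starting from each upper piece in turn gives $c/a$ distinct sequences of pieces. Giving each sequence the weight $m/c$ therefore yields the correct total $m/a$.

An upper piece of ascent $\sigma=j+\theta$ has the form $X^\theta wY^\theta$, where $w$ is a Dyck word of size $j$. A lower piece of ascent $\tau$ is the reverse of such an expression. The uncut runs are admissible exactly when each of these Dyck words occurs in the corresponding $D_j$. In that case, the run of $Y$'s cut after the $i$th upper piece has length congruent to $\sigma_i+\tau_i$ modulo $q$. The run of $X$'s cut after the $i$th lower piece has length congruent to $\tau_i+\sigma_{i+1}$ modulo $p$. So the sequences of pieces which come from necklaces are exactly those obtained by expanding the right side of~\eqref{eq:big}. This proves~\eqref{eq:big}.

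\subsection{Proof of positivity from the trace identities}\label{sec:positive}

The next lemma is used for both theorems. Its matrices need not come from any $n\times n$ pair $(X,Y)$.

\begin{lemma}\label{lem:key}
Let $d_0,u_1,\dots,u_\ell$ be $n\times n$ matrices, with $d_0$ a contraction. For $1\le j\le\ell$ put
\begin{equation}\label{eq:rec0}
d_j=\sum_{(i_1,\dots,i_c)\in\cC_j}u_{i_1}d_0^Tu_{i_2}\cdots d_0^Tu_{i_c}.
\end{equation}
Suppose that~\eqref{eq:shift} holds with $u,d$ in place of $U,D$, for all $c$ and all $j_i,k_i\in\{0,\dots,\ell-1\}$. Let $F[u]$ be the result of the same substitution in the three types of terms of~\eqref{eq:big}. Then $F[u]\ge0$. Moreover, if $F[u]=0$, or if $u_1=d_\ell=0$, then $u_1=\dots=u_\ell=0$.
\end{lemma}
\begin{proof}
Make $\R^n\oplus\R^n$ a module over a free algebra by letting the generators act as
\begin{equation}\label{eq:module}
\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&u_{j+1}\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\d_j^T&0\end{pmatrix}\qquad(0\le j<\ell).
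\end{equation}
Choose a composition series. Its terms have the form $L_a\oplus R_a$. Let $P_a$ and $Q_a$ be the orthogonal projections onto $L_a\cap L_{a-1}^\perp$ and $R_a\cap R_{a-1}^\perp$, and write $\bar z=\sum_aP_azQ_a$ for any matrix $z$.

Call $z$ \emph{upper} if $zR_a\subseteq L_a$ for all $a$, and \emph{lower} if $z^TL_a\subseteq R_a$ for all $a$. The matrices $u_1,\dots,u_\ell$ are upper and $d_0,\dots,d_{\ell-1}$ are lower. Diagonal blocks of block triangular matrices multiply. Hence the traces in~\eqref{eq:shift} do not change when every matrix is barred, equation~\eqref{eq:rec0} holds for the barred matrices, and $d_1,\dots,d_\ell$ are upper. A matrix which is both upper and lower is block diagonal, so
\begin{equation}\label{eq:diag}
d_j=\bar d_j\qquad(1\le j<\ell).
\end{equation}

Barring the matrices in~\eqref{eq:module} gives the direct sum of the composition factors, a semisimple module. Exchanging $\bar u_{j+1}$ with $\bar d_j$ gives a second module. Its operators are the transposes of those of the first, so it is also semisimple. By~\eqref{eq:shift}, every word in the generators has the same trace on both. In characteristic zero, semisimple modules with equal characters are isomorphic. An isomorphism commutes with the first generator, so there are invertible $G$ and $K$ with $G\bar d_j=\bar u_{j+1}K$ and $K\bar u_{j+1}^T=\bar d_j^{\,T}G$. With $H=K^{-1}$, this says
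\[\bar u_{j+1}=G\bar d_jH=G^T\bar d_jH^T\qquad(0\le j<\ell).\]
Write $\hat z=\bar z\oplus\bar z$. Then $\hat u_{j+1}=g\hat d_jh$ for the \emph{symmetric} matrices
\[g=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad h=\begin{pmatrix}0&H^T\\H&0\end{pmatrix}.\]
The block diagonal part of a contraction is a contraction. Therefore
\[V=\begin{pmatrix}I\\0\end{pmatrix}\qquad\text{and}\qquad W=\begin{pmatrix}\hat d_0\\(I-\hat d_0^{\,T}\hat d_0)^{1/2}\end{pmatrix}\]
are isometries $\R^{2n}\to\R^{4n}$ with $V^TW=\hat d_0$. Put $X'=VgV^T$ and $Y'=WhW^T$. Induction on $j$, using~\eqref{eq:rec} and~\eqref{eq:rec0}, gives
\[U_j(X',Y')=V\hat u_jW^T,\qquad D_j(X',Y')=V\hat d_jW^T\qquad(1\le j\le\ell).\]
Each term of type 3 in $F(X',Y')$ is thus twice the corresponding term of $F[u]$. By~\eqref{eq:diag}, the same holds for type 2. Since $\bar d_\ell$ is orthogonal to $d_\ell-\bar d_\ell$, we obtain
\[F[u]=\tfrac12F(X',Y')+m\|d_\ell-\bar d_\ell\|^2,\]
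which is non-negative by Lemma~\ref{lem:pos}.

If $F[u]=0$, then $X'Y'=0$ and $d_\ell=\bar d_\ell$. The same is true if $u_1=d_\ell=0$, because $X'Y'=V\hat u_1W^T$. Every non-empty Dyck word contains $XY$, so $\bar d_j=0$ for $1\le j\le\ell$. Hence $d_1=\dots=d_\ell=0$, and~\eqref{eq:rec0} gives $u_1=\dots=u_\ell=0$.
\end{proof}

\subsection{Proof that the certificates exist}\label{sec:cert}

What remains is a weighted analogue of Scheiderer's Positivstellensatz in~\cite{Scheiderer}, which we prove directly. Let $\cR$ be the algebra of polynomials generated by the entries of $U_1,\dots,U_\ell$, graded so that $U_j$ has degree $j$. A \emph{point} is a homomorphism $\cR\to\mathbb C$, recorded as the tuple $u=(u_1,\dots,u_\ell)$ of images. Any point may be rescaled to $(\lambda^ju_j)_j$. Both $F$ and
\[N=\|XY\|^{2\ell}+\|D_\ell\|^2\]
lie in $\cR_{2\ell}$, and $N$ is a sum of squares of elements of $\cR_\ell$. By Lemma~\ref{lem:key} with $d_0=I$, both are strictly positive at every non-zero real point.

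Let $G$ be $F$ or $N$, and consider the finitely generated algebra $Z_G=\{f/G^k:k\ge0,\ f\in\cR_{2\ell k}\}$. Since $\cR$ is integral over $\bigoplus_k\cR_{2\ell k}$, every homomorphism $Z_G\to\mathbb C$ is evaluation at a point $u$ with $G(u)=1$. Let $e$ be the greatest common divisor of the $j$ with $u_j\ne0$.

Suppose the homomorphism is real-valued. A Laurent monomial of degree $0$ in the non-zero entries of $u$ is a quotient of two monomials of a common degree divisible by $2\ell$, so its value is real. Some Laurent monomial in these entries has degree $e$. Rescaling $u$ to make its value $1$ makes every entry real. Then $G(u)>0$, and a real rescaling restores $G(u)=1$. The real points of $Z_G$ therefore all come from the set of real $u$ with $G(u)=1$, which is compact by homogeneity. So Schm\"udgen's theorem applies to $Z_G$.

For $G=N$, it gives $F/N=\sum_i(f_i/N^k)^2$ with $k\ge1$. Thus $N^{2k-1}F$ is a sum of squares, and so is $N^{k'}F$ for every larger $k'$.

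Now let $G=F$. We claim that $F(u)=1$ implies $e\mid\ell$, also for complex $u$. If $e\ge2$, then for each $j$ one of $u_{j+1}$ and $d_j$ is zero, so all terms of type 3 vanish by~\eqref{eq:shift}. A term of type 1 or 2 can be non-zero only if $e\mid\ell$. This proves the claim. Consequently, for large $k$, some monomial of degree $(2k+1)\ell$ is non-zero at $u$.

The elements $vv'/F^{2k+1}$, with $k\ge0$ and $v,v'\in\cR_{(2k+1)\ell}$, span an ideal of $Z_F$. We have just seen that it has no complex zero, so it contains $1$. Hence $1=g_1-g_2$, where each $g_i$ is a sum of elements $v^2/F^{2k+1}$. Adding $N/F$ to both, we may assume $g_1>g_2>0$ on the real points. By the Stone-Weierstrass theorem, some $f\in Z_F$ satisfies $1/g_1<f<1/g_2$ there. Then
\[1=(1-fg_2)\,g_1+(fg_1-1)\,g_2,\]
and both factors in parentheses are sums of squares in $Z_F$. Clearing denominators shows that an odd power of $F$, and hence every larger odd power, is a sum of squares. This proves Theorem~\ref{th:odd}.

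\section{Some remarks}

The compactness used above also determines the size of every coefficient. There are constants $C_1,C_2>0$, depending only on $m$, $r$, $\ell$, and $n$, such that
\[C_1\bigl(\|XY\|^{2\ell}+\|D_\ell\|^2\bigr)\le\tr S_{m,r}(X^p,Y^q)\le C_2\bigl(\|XY\|^{2\ell}+\|D_\ell\|^2\bigr)\]
for all $n\times n$ symmetric $X$ and $Y$.

To show that $F$ itself is a sum of squares, we must test it against all linear functionals which are non-negative on squares. Such functionals usually do not come from measures. It is a classical observation that they behave better when arbitrary rational exponents are allowed (see the discussion of perfect semigroups in~\cite{BCR}). In our setting, the entries of $X^\sigma Y^\sigma$ have arbitrarily small degree, so a functional of fixed degree sees products of arbitrarily many of them. We will use these products to construct a measure on tuples to which Lemma~\ref{lem:key} applies.

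\section{Proof of Theorem~\ref{th:main}}\label{sec:main}

Take $p=4r$ and $q=4(m-r)$, so that $\ell\ge2$. In Section~\ref{sec:defs2} we state a proposition about linear functionals, and in Section~\ref{sec:reduction} we deduce the theorem from it. The proposition is proved in Sections~\ref{sec:measure} and~\ref{sec:finish}.

\subsection{Definitions of relevant matrices and functionals}\label{sec:defs2}

For $1\le j\le\ell$, let $I_j$ be the set of rationals $\tau\le\ell$ with $j-1<\tau<j+1$. For positive definite $X$ and $Y$ and $\tau\in I_j$, put
\[E_j(\tau)=X^{\tau-j}D_jY^{\tau-j}.\]
Each word of $D_j$ begins with $X$ and ends with $Y$, so no negative powers occur. We have $E_1(\tau)=X^\tau Y^\tau$, and we use $E_0$ as another name for $E_1$. Then $E(\tau)=E_{\lfloor\tau\rfloor}(\tau)$. The following relations hold by~\eqref{eq:rec} and cyclicity of the trace:
\begin{itemize}
\item[(R1)] For $2\le j\le\ell$ and $0<\varepsilon<1$,
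\[E_j(j-\varepsilon)=\sum_{(i_1,\dots,i_c)\in\cC_j}E_{i_1-1}(i_1-\varepsilon)\,E_1(\varepsilon)^TE_{i_2-1}(i_2-\varepsilon)\cdots E_1(\varepsilon)^TE_{i_c-1}(i_c-\varepsilon).\]
\item[(R2)] The trace of $E_{j_1}(\sigma_1+\eta)E_{k_1}(\tau_1-\eta)^T\cdots E_{j_c}(\sigma_c+\eta)E_{k_c}(\tau_c-\eta)^T$ is independent of $\eta$, as long as all factors are defined and all arguments are less than $\ell$.
\item[(R3)] For $0<\varepsilon<\frac12$, we have $\langle E_\ell(\ell),E_\ell(\ell-2\varepsilon)\rangle=\|E_\ell(\ell-\varepsilon)\|^2$.
\item[(R4)] For $0<\sigma<1$ and $c\ge1$, we have $\tr(E_1(2\sigma)^c)=\tr((E_1(\sigma)E_1(\sigma)^T)^c)$.
\end{itemize}

Let $\cA$ be the commutative $\R$-algebra generated by formal symbols for the entries of the $E_j(\tau)$, subject only to these countably many relations. It is graded by giving the entries of $E_j(\tau)$ degree $\tau$. A \emph{monomial} is a product of generators, which are its \emph{factors}. Let $\cA_\ell^2$ be the span of all products of two elements of $\cA_\ell$. Since $\sum\sigma_i=\sum\tau_i=\ell$ in~\eqref{eq:big}, that formula defines an element of $\cA_\ell^2$, which we again call $F$. A linear functional $L$ on $\cA_\ell^2$ is \emph{positive} if $L(v^2)\ge0$ for all $v\in\cA_\ell$.

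\begin{proposition}\label{prop}
If $L$ is positive and non-zero, then $L(F)>0$.
\end{proposition}

\subsection{Proof of the theorem from Proposition~\ref{prop}}\label{sec:reduction}

Let $\mathcal V$ be the image of $\cA_\ell$ in the algebra of functions of positive definite $X$ and $Y$. It contains $\cR_\ell$, because $D_j=E_j(j)$. Let $\Sigma$ be the cone of sums of squares of elements of $\mathcal V$, and let $M$ be the sum of the squares of a basis of the finite-dimensional space $\cR_\ell$. We claim that for every $v\in\mathcal V$ there is a constant $C$ with $CM-v^2\in\Sigma$.

The elements $v$ with this property form a subspace containing $\cR_\ell$. By (R1), the space $\mathcal V$ is spanned by the entries of $D_\ell$ and of the tensors
\[\xi(\delta)=X^{\delta_1}D_{j_1}Y^{\delta_1}\otimes\cdots\otimes X^{\delta_d}D_{j_d}Y^{\delta_d},\]
where $0\le j_i<\ell$ and $\delta$ is a rational point of the polytope $\{\delta\in[0,1]^d:\sum(j_i+\delta_i)=\ell\}$. The vertices of this polytope are integral, so at a vertex the entries of $\xi$ lie in $\cR_\ell$. Also $\xi$ satisfies~\eqref{eq:convex} as an identity of functions. Thus $\|\xi\|^2$ is midpoint convex for the order defined by $\Sigma$, and so it satisfies Jensen's inequality with rational weights for that order. Writing $\delta$ as a rational convex combination of vertices proves the claim.

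It follows that $M$ is an algebraic interior point of $\Sigma$ in the vector space $\Sigma-\Sigma$. If $F\notin\Sigma$, the Hahn-Banach theorem gives a non-zero functional on this space which is non-negative on $\Sigma$ and non-positive at $F$. Its pullback to $\cA_\ell^2$ contradicts Proposition~\ref{prop}. Hence $F\in\Sigma$.

A finite sum of squares involves only finitely many exponents. So for some integer $s\ge1$, the function $F$ is a sum of squares of polynomials in the entries of $X^{1/s}$ and $Y^{1/s}$. Put $k=spq$, $X=X_0^{sq}$, and $Y=Y_0^{sp}$. This writes $\tr S_{m,r}(X_0^k,Y_0^k)$ as a sum of squares of polynomials for positive definite $X_0$ and $Y_0$. A polynomial identity on an open set holds everywhere, and Theorem~\ref{th:main} follows.

\subsection{The measure attached to a positive functional}\label{sec:measure}

Let $L$ be positive. Let $\mathcal H$ be the Hilbert space obtained from $\cA_\ell$ with the form $L(vv')$, by dividing out null vectors and completing. For homogeneous $w\in\cA$ of degree $\tau\le\ell$, define
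\[[w]=w\,E_1(1-\tau/\ell)^{\otimes\ell}\ \in\ \mathcal H\otimes(\R^{n\times n})^{\otimes\ell},\]
with the convention $E_1(0)=I$. We apply $[\,\cdot\,]$ entrywise to matrices and tensors. By (R2) and (R4), we have $\langle E_1(\sigma),E_1(\sigma')\rangle=\|E_1(\frac{\sigma+\sigma'}2)\|^2$ for rational $\sigma,\sigma'\in[0,1]$. Therefore
\begin{equation}\label{eq:product}
\langle[w],[w']\rangle=L\Bigl(ww'\,\bigl\|E_1\bigl(1-\tfrac{\deg w+\deg w'}{2\ell}\bigr)\bigr\|^{2\ell}\Bigr).
\end{equation}
In each total degree this is a linear function of the product $ww'$. In particular, $\|[v]\|^2=n^\ell L(v^2)$ for $v\in\cA_\ell$.

\begin{lemma}\label{lem:measure}
There are a finite measure space $(\Omega,P)$, homomorphisms $w\mapsto w(\omega)$ from $\cA$ to $\R$ for almost all $\omega\in\Omega$, and an identification of $L^2(P)$ with a closed subspace of $\mathcal H\otimes(\R^{n\times n})^{\otimes\ell}$, such that:
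\begin{enumerate}
\item[(a)] If $\deg w<\ell$, then $[w]$ is the function $w(\omega)$.
\item[(b)] If $\deg w=\ell$, then the orthogonal projection of $[w]$ onto $L^2(P)$ is the function $w(\omega)$.
\item[(c)] For almost all $\omega$ we have $F(\omega)\ge0$, and $F(\omega)=0$ implies $E_j(\tau)(\omega)=0$ whenever $\tau<\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: Measures for small exponents.} By (R2) and~\eqref{eq:product},
\[\xi_d(\sigma)=[E_1(\sigma_1)\otimes\cdots\otimes E_1(\sigma_d)]\]
is a Hankel family on $(0,1/d)^d$. Let $\nu_d$ and $Z_d$ be the measure and isometry from Lemma~\ref{lem:widder}. Put $C=n^d\|[1]\|^2$ and $a(\varepsilon)=\|\xi_d(\varepsilon,\dots,\varepsilon)\|^2$. By (R4) with $c=1$, for small $\varepsilon$,
\[a(\varepsilon)=\bigl\langle\xi_d(2\varepsilon,\dots,2\varepsilon),[I^{\otimes d}]\bigr\rangle\le\sqrt{C\,a(2\varepsilon)} .\]
Iterating gives $\limsup_ia(2^{-i}\varepsilon)\le C$. By Fatou's lemma, $\nu_d$ has total mass at most $n^d\|[1]\|^2$.

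\medskip\noindent\emph{Step 2: The space $\Omega$.} Choose a countable $\Q$-algebra $\cF$ of compactly supported continuous functions on $(0,\infty)$ which is uniformly dense in $C_0(0,\infty)$. Write $Z(f_1,\dots,f_d)$ for the image of $\prod f_i(\lambda_i)$ under $Z_d$, and let $Z$ of the empty tuple be $[1]$. Permuting the $f_i$ permutes the tensor factors. Moreover,
\begin{equation}\label{eq:Z}
\langle Z(\mathbf f)_\alpha,Z(\mathbf g)_\beta\rangle=\langle Z(\mathbf f,\mathbf g)_{\alpha,\beta},[1]\rangle,\qquad\sum_{a,b}Z(f,g)_{ab,ab}=\sum_aZ(fg)_{aa},
\end{equation}
where $\mathbf f,\mathbf g$ are tuples and $\alpha,\beta$ index tensor entries. Indeed, when all the functions are small positive rational powers of $\lambda$, these three assertions are commutativity, \eqref{eq:product}, and the identity $\langle E_1(\sigma),E_1(\sigma')\rangle=\tr E_1(\sigma+\sigma')$. If all functions but one are fixed, then each side, paired with a vector where necessary, is the integral of the remaining function against a signed measure. By Laplace uniqueness, we may therefore replace the powers by elements of $\cF$ one at a time.

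For $f\in\cF$, let $z(f)$ be an $n\times n$ matrix of commuting indeterminates. Send each entry of $z(f_1)\otimes\cdots\otimes z(f_d)$ to the inner product of $[1]$ with the corresponding entry of $Z(f_1,\dots,f_d)$. By~\eqref{eq:Z}, this defines a functional on polynomials which is non-negative on squares. By Step~1, its value at $\|z(f)\|^{2d}$ is at most $\|[1]\|^2(n\sup f^2)^d$. Repeated use of the Cauchy-Schwarz inequality then shows that multiplication by $\|z(f)\|^2$ has norm at most $n\sup f^2$ in the associated Hilbert space. By the spectral theorem for commuting bounded self-adjoint operators, the functional is integration against a finite measure $P$ on the compact metrizable space
\[\Omega=\prod_{f\in\cF}\bigl\{z(f)\in\R^{n\times n}:\|z(f)\|^2\le n\sup f^2\bigr\}.\]
Polynomials are dense in $L^2(P)$. So~\eqref{eq:Z} identifies $L^2(P)$ with the closed span of the entries of the $Z(\mathbf f)$, in such a way that $Z(f_1,\dots,f_d)=z(f_1)\otimes\cdots\otimes z(f_d)$.

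\medskip\noindent\emph{Step 3: Finite spectrum.} For almost every $\omega$, the map $f\mapsto z(f)$ is $\Q$-linear and bounded, and $\langle z(f),z(g)\rangle=\tr z(fg)$ by~\eqref{eq:Z}. Extend it to $C_0(0,\infty)$. Then $f\mapsto\tr z(f)$ is a positive measure $\nu_\omega$, and $z$ embeds $L^2(\nu_\omega)$ isometrically in $\R^{n\times n}$. Hence $\nu_\omega$ is supported on at most $n^2$ points, and
\[z(f)=\sum_\lambda f(\lambda)\,c_\lambda,\qquad\nu_\omega=\sum_\lambda\|c_\lambda\|^2\delta_\lambda,\]
for mutually orthogonal matrices $c_\lambda$ depending on $\omega$. Testing against products of elements of $\cF$ gives $\nu_d=\int\nu_\omega^{\otimes d}\,dP$. So $\varphi\mapsto\sum\varphi(\lambda_1,\dots,\lambda_d)\,c_{\lambda_1}\otimes\cdots\otimes c_{\lambda_d}$ is an isometry on $L^2(\nu_d)$. It agrees with $Z_d$ on a dense subspace, hence everywhere. If we put
\[e_1(\tau)=\sum_\lambda\lambda^\tau c_\lambda\qquad(\tau\in\R),\]
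then $\xi_d(\sigma)$ is the function $e_1(\sigma_1)\otimes\cdots\otimes e_1(\sigma_d)$.

\medskip\noindent\emph{Step 4: The relations at a point.} By Step~3, for almost every $\omega$ the function $e_1$ satisfies (R2) and (R4) at small positive rational arguments. These are identities between finite sums of exponentials, so they hold at all real arguments. In particular,
\begin{equation}\label{eq:resonance}
\tr\bigl(c_{\lambda_1}c_{\lambda_2}^T\cdots c_{\lambda_{2d-1}}c_{\lambda_{2d}}^T\bigr)=0\quad\text{unless}\quad\lambda_1\lambda_3\cdots\lambda_{2d-1}=\lambda_2\lambda_4\cdots\lambda_{2d}.
\end{equation}
Put $e_0=e_1$, and define $e_2,\dots,e_\ell$ by requiring (R1) for all real $\varepsilon$. By induction, $e_j(\tau)$ is a linear combination, with coefficients independent of $\tau$, of expressions
\[(\lambda_1\lambda_2^{-1}\lambda_3\cdots\lambda_{2d+1})^\tau\;c_{\lambda_1}c_{\lambda_2}^Tc_{\lambda_3}\cdots c_{\lambda_{2d+1}} .\]
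So~\eqref{eq:resonance} gives (R2) for all the $e_j$ at all real arguments. The case $c=1$ of (R2) shows that $e_j(\tau)=\sum_\lambda\lambda^\tau c_{j,\lambda}$, where for each $j$ the matrices $c_{j,\lambda}$ are mutually orthogonal. We define $E_j(\tau)(\omega)=e_j(\tau)$ for $\tau<\ell$, and we define $E_\ell(\ell)(\omega)$ to be the projection of $[E_\ell(\ell)]$ onto $L^2(P)$. To obtain homomorphisms it remains to check (R3), which we do in Step~6.

\medskip\noindent\emph{Step 5: Proof of (a).} Let $w$ be a monomial. On the set of $\tau\in I_j$ with $\tau+\deg w<\ell$, the map $\tau\mapsto[E_j(\tau)w]$ is a Hankel family. Suppose that it equals $e_j(\tau)w(\omega)$ on some subinterval. By the uniqueness in Lemma~\ref{lem:widder}, its measure is then $\int w(\omega)^2\sum_\lambda\|c_{j,\lambda}\|^2\delta_\lambda\,dP$, and its isometry is $\varphi\mapsto w(\omega)\sum_\lambda\varphi(\lambda)c_{j,\lambda}$. So the equality holds on the whole interval.

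Step~3 proves (a) for monomials in entries of $E_1$ with small arguments. By the previous paragraph we may raise the arguments one at a time, which proves (a) for all monomials in entries of $E_1$. If a monomial has a factor from $E_j(\tau)$ with $j\ge2$, the previous paragraph reduces (a) to the case $\tau<j$. There (R1) replaces that factor by factors with smaller subscripts. Induction on the largest subscript, and on the number of factors having it, completes the proof of (a).

\medskip\noindent\emph{Step 6: Proof of (b) and (R3).} We use the following test. Let $R$ be a measurable function and $\varepsilon>0$. Suppose that $Rw$ is integrable and $\int Rw\,dP=0$ for every monomial $w$ of degree less than $\varepsilon$, including $w=1$. Then $R=0$ almost everywhere. To see this, consider the signed measures
\[\int R\sum_{\lambda_1,\dots,\lambda_d}(c_{\lambda_1}\otimes\cdots\otimes c_{\lambda_d})_\alpha\,\delta_{(\lambda_1,\dots,\lambda_d)}\,dP .\]
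Small powers are absolutely integrable against them, because $\sum\lambda^\sigma\|c_\lambda\|\le n\|e_1(\sigma)\|$, and the integrals are zero. By Laplace uniqueness these measures vanish. So $R$ annihilates all polynomials on $\Omega$, which are uniformly dense in $C(\Omega)$.

Let $v=v_1v_2$ be a monomial of degree $\ell$, with $v_1$ and $v_2$ of positive degree. If $\deg w<\deg v_1$, then~\eqref{eq:product} and (a) give
\[\langle[v],[w]\rangle=\langle[v_1],[v_2w]\rangle=\int v(\omega)w(\omega)\,dP .\]
By the test, the projection of $[v]$ is $v(\omega)$. The only other monomials of degree $\ell$ are the entries of $E_\ell(\ell)$, for which (b) is the definition. Similarly, if $\deg w<\varepsilon<\frac12$, then (R3) and~\eqref{eq:product} give
\[\bigl\langle[E_\ell(\ell)],[E_\ell(\ell-2\varepsilon)w]\bigr\rangle=\bigl\langle[E_\ell(\ell-\varepsilon)],[E_\ell(\ell-\varepsilon)w]\bigr\rangle .\]
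By (a) and the test, (R3) holds at almost every $\omega$.

\medskip\noindent\emph{Step 7: Proof of (c).} Put $d_j=e_j(j)$ for $0\le j\le\ell$ and $u_{j+1}=e_j(j+1)$ for $0\le j<\ell$. Then $d_1=u_1$, and (R1) at $\varepsilon=0$ gives~\eqref{eq:rec0} for $j\ge2$. Shifting $\eta$ by $1$ in (R2) gives~\eqref{eq:shift}. By (R4) at $\sigma=0$, the matrices $d_0$ and $d_0d_0^T$ have the same eigenvalues. If $\rho$ is the operator norm of $d_0$, then $\rho^2$ is an eigenvalue of $d_0$. So $\rho^2\le\rho$, and $d_0$ is a contraction. Thus Lemma~\ref{lem:key} applies.

By (R2), the terms of types 2 and 3 in $F(\omega)$ and in $F[u]$ agree. Letting $\varepsilon\to0$ in (R3) gives $\langle E_\ell(\ell)(\omega),d_\ell\rangle=\|d_\ell\|^2$, so $\|E_\ell(\ell)(\omega)\|\ge\|d_\ell\|$. Therefore $F(\omega)\ge F[u]\ge0$. If $F(\omega)=0$, then $\sum_\lambda\lambda c_\lambda=u_1=0$. By orthogonality every $c_\lambda$ is zero, and so is every $e_j$.
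\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:finish}

For positive $L$, let $\mathcal K(L)$ be the set of functionals $L'$ such that $L'$ and $L-L'$ are both positive. Call $L$ \emph{minimal} if $L'(F)\ge L(F)$ for all $L'\in\mathcal K(L)$. An element of $\cA_\ell$, or a tensor of such elements, is \emph{null} if it is zero in $\mathcal H$.

\begin{lemma}\label{lem:null}
If $L$ is minimal, then every monomial of degree $\ell$ with at least two factors is null.
\end{lemma}
\begin{proof}
Define $L_1(f)=n^{-\ell}\int f(\omega)\,dP$ for $f\in\cA_\ell^2$. Lemma~\ref{lem:measure}(b) gives $0\le L_1(v^2)\le L(v^2)$, so $L-L_1\in\mathcal K(L)$. Minimality gives $L_1(F)\le0$. By Lemma~\ref{lem:measure}(c) and (a), we conclude that $[w]=0$ for every monomial with $0<\deg w<\ell$.

Consider a monomial of degree $\ell$ with more than $2\ell$ factors. More than $\ell$ of its factors have degree less than $1$, and these are entries of $E_1$. So the monomial is an entry of $w\,E_1(\sigma_1)\otimes\cdots\otimes E_1(\sigma_\ell)$, with $0<\deg w<\ell$ and $\sigma\in(0,1)^\ell$. This tensor is a Hankel family along any rational line on which $\sum\sigma_i$ is constant. Where the $\sigma_i$ are equal, it is $[w]=0$. By Lemma~\ref{lem:widder} it is null.

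We finish by downward induction. Let $d\ge2$, and suppose that all monomials of degree $\ell$ with more than $d$ factors are null. For rational $\tau$ in the open simplex $\{\tau\in(0,\ell)^d:\sum\tau_i=\ell\}$, consider
\[\xi(\tau)=E_{j_1}(\tau_1)\otimes\cdots\otimes E_{j_d}(\tau_d)\]
with entries in $\mathcal H$. By (R1), on $I_{j-1}\cap I_j$ the difference $E_j-E_{j-1}$ is a sum of products of at least three matrices. So $\xi(\tau)$ does not depend on the choice of the $j_i$. Any segment between two rational points of the simplex is therefore covered by finitely many overlapping intervals on which $\xi$ is a Hankel family. By Lemma~\ref{lem:widder}, it suffices to find one $\tau$ with $\xi(\tau)=0$.

Take $\tau_2=\varepsilon$ small. If $d\ge3$, take $\tau_1=2\varepsilon$ and $j=1$. If $d=2$, take $\tau_1=\ell-\varepsilon$ and $j=\ell$. Let $\zeta$ be the tensor product of the remaining $d-2$ matrices. By (R2) in the first case and (R3) in the second,
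\[\|\xi(\tau)\|^2=L\Bigl(\bigl\langle E_j(\tau_1+\varepsilon)\otimes\zeta,\ \|E_1(\varepsilon)\|^2\,E_j(\tau_1-\varepsilon)\otimes\zeta\bigr\rangle\Bigr).\]
Both tensors on the right have degree $\ell$. The entries of the second are sums of monomials with $d+1$ factors, so it is null. Hence $\xi(\tau)=0$.
\end{proof}

Every term of~\eqref{eq:big} with $c\ge2$ is a linear combination of products of two monomials of degree $\ell$, each with $c$ factors. So for minimal $L$, Lemma~\ref{lem:null} gives
\begin{equation}\label{eq:last}
L(F)=m\,L\bigl(\|E_\ell(\ell)\|^2\bigr)\ge0 .
\end{equation}

Now let $L$ be any positive functional. Each $L'\in\mathcal K(L)$ satisfies $2|L'(vv')|\le L(v^2)+L(v'^2)$. By Tychonoff's theorem, $\mathcal K(L)$ is compact for pointwise convergence. Choose $L_*\in\mathcal K(L)$ minimizing $L_*(F)$. It is minimal because $\mathcal K(L_*)\subseteq\mathcal K(L)$. Thus $L(F)\ge L_*(F)\ge0$.

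Finally, suppose $L(F)=0$. Every positive functional is non-negative at $F$, so $L$ is itself minimal. By Lemma~\ref{lem:null} and~\eqref{eq:last}, every monomial of degree $\ell$ is null, and $L=0$. This proves Proposition~\ref{prop}, and with it Theorem~\ref{th:main}.

\section{Concluding remarks}

Theorem~\ref{th:main} strengthens Statement~\ref{st:LS}, but it is not an independent proof of it, since Lemma~\ref{lem:pos} uses Hein\"avaara's theorem. Each individual certificate is nevertheless a polynomial identity which can be checked without analysis. For fixed $(m,r,n)$, its existence for a given $k$ is a semidefinite feasibility problem, and the theorem guarantees that one of these problems is feasible. Both theorems extend to complex Hermitian matrices, with real and imaginary parts of entries as variables, through the standard representation by real symmetric matrices of size $2n$.

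Our exponent $k$ may depend on $n$, and the proof gives no bound on it. It would be interesting to know its growth. For indefinite $A$ and $B$, Theorem~\ref{th:odd} covers those even $r$ and $m-r$ for which $p$ and $q$ in~\eqref{eq:balance} can both be chosen odd. We have not treated the other cases of Statement~\ref{st:CDTA}. Finally, large $r$ supplies the middle coefficient with many generators of relatively small degree, just as roots did in Section~\ref{sec:main}. This suggests the following:

\begin{question}
For fixed $n$, is $\tr S_{2r,r}(A,B)$ a sum of squares in the entries of the $n\times n$ symmetric matrices $A$ and $B$ for infinitely many even $r$?
\end{question}

\end{document}
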